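# Beyond the Square-Root Rule: Optimizing Information-theoretic Generalization Bounds over All Noise Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2021) showed that, under a trace constraint, the noise covariance minimizing a leave-one-out generalization bound for SGLD is proportional to the square root of the gradient covariance $C$. Their theorem ranges over Gaussian noise that is independent of the sample, and it selects the prior greedily. We remove these three restrictions, and the answer changes. We soft-threshold $C^{1/2}$ to obtain the Gaussian part of the noise, and we subsample the rest of the gradient. With batch size $b$, this strictly lowers the cost of a step whenever $\operatorname{rank}C>2b$, and it improves the bound by a factor of up to $\sqrt{d/(2b)}$. For every data distribution and small step size, the cost of a step is within a factor $31$ of the best that any noise and any prior can guarantee. Under a fourth-moment condition we also prove a converse for whole trajectories, which covers non-convex losses and non-greedy priors.

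## 1 Introduction

Information-theoretic bounds control the generalization error by how much an algorithm reveals about its training sample [2]. They suit Stochastic Gradient Langevin Dynamics (SGLD), because the injected noise limits what each step can reveal [3, 4]. The noise then becomes a design variable: its size is dictated by the training loss, but its shape is free.

Wang, Zhang, Zhang, Meng, Chen and Liu [1] made this into an optimization problem. Their main theorem selects Gaussian noise with covariance proportional to $C^{1/2}$, where $C$ is the population covariance of the gradient. The resulting bound scales with $\operatorname{tr}C^{1/2}$, which can grow like $\sqrt d$ even when the gradients have unit norm. However, the noise of SGD, which motivated that work, is neither Gaussian nor independent of the sample. This leads to our question:

> *What is the best noise when only its mean and its total variance are prescribed?*

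We answer it up to constant factors. If $s_1,\dots,s_d$ are the eigenvalues of $C^{1/2}$, the quantity that replaces $\operatorname{tr}C^{1/2}$ is

$$\Phi_b(C)=\max\Big\{\sum_k s_kx_k:\ 0\le x_k\le1,\ \sum_kx_k^2\le 2b\Big\}\ \le\ \min\Big\{\operatorname{tr}C^{1/2},\ \sqrt{2b\operatorname{tr}C}\Big\}.\tag{1}$$

Our contributions are the following.

1. We construct a noise that attains $\Phi_b(C)$, for the same bound and the same variance budget as [1], with no loss in the constant (Theorem 1).
2. We show that $\Phi_b(C)$ gives the optimal cost of a step among all noise laws, up to a universal factor (Theorem 2). For small steps, Gaussian noise cannot realize the improvement, even if its covariance depends on the sample (Proposition 1).
3. We bound the full $T$-step objective from below for every noise and every prior, with no greedy approximation (Theorem 3).
4. We give a problem on which the true generalization error of the square-root rule tends to $\tanh 1\approx0.76$, while ours is at most $\sqrt{8/N}$ (Section 7).

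### 1.1 Related Works

**Information-theoretic bounds.** The data-dependent priors we use are due to Negrea et al. [4]. The reversed divergence and the trace constraint come from [1]. Later work sharpens the analysis of Gaussian noise through the gradient covariance [5], or adapts virtual Gaussian noise to the history [6]. Harutyunyan et al. [7, Remark 2] argue that Gaussian noise is locally optimal among noises with independent components of fixed variance.

**Optimal noise in privacy.** The square-root covariance also appears in Fisher-information privacy [8] and in PAC privacy [9]. The latter has been extended to adaptive composition [10] and beyond Gaussian bounds [11]. The closest lower bound we know is that of Nikolov and Tang [12]. They show that Gaussian noise is nearly optimal among all unbiased differentially private mean estimators, with Euclidean error governed by the largest $\operatorname{tr}C^{1/2}$ over distributions on the domain. For the averaged divergence that controls generalization, we find that the analogous statement fails in high dimension.

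**Borrowed ideas.** Subsampling is known to promote generalization [13], importance sampling of gradients is standard [14], and private training has treated a leading subspace and a residual separately [15]. The norm in (1) is the classical $K$-functional between $\ell_1$ and $\ell_2$ [16]. Our lower bounds use a correlation statistic as in tracing attacks [17], an inequality of Nishiyama [18], and a hybrid argument from adaptive data analysis [19].

## 2 Preliminaries

**Notations.** We write $|x|$ for the Euclidean norm and $\|x\|_A=(x^\top Ax)^{1/2}$. The pseudoinverse of $A$ is $A^\dagger$, and $A_+$ is its positive part. We set $\mathcal A=\{A\succeq0:\operatorname{tr}A\le1\}$. Total variation takes values in $[0,1]$, and $0/0=0$.

**Supervised learning.** The sample $S=(z_1,\dots,z_N)$ is i.i.d. from a distribution $\mathcal D$ on a standard Borel space, and $S_{-i}$ omits $z_i$. The loss $\ell(z,w)$ is differentiable in $w\in\mathbb R^d$, has square-integrable gradients, and takes values in an interval of length $\Delta$. The generalization error is $\operatorname{Gerr}=\mathbb E[\mathcal R_{\mathcal D}(W_T)-\mathcal R_S(W_T)]$, the expected gap between population and empirical risk. Put

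$$\mu_w=\mathbb E\nabla\ell(z,w),\qquad g_w(z)=\nabla\ell(z,w)-\mu_w,\qquad C_w=\mathbb E\,g_wg_w^\top .$$

**Noisy gradient descent.** Starting from $W_0$, independent of the data and the batches, we iterate

$$W_t=W_{t-1}-\frac{\eta_t}{b_t}\sum_{j\in V_t}\nabla\ell(z_j,W_{t-1})+\xi_t .$$

Each batch $V_t\subset[N]$ is a fresh uniform subset of size $b_t$. Given $S$ and $V_{[T]}=(V_1,\dots,V_T)$, the law of the path is the *posterior* $Q^S$. A *prior* is any family of path laws $P^i$, $i\in[N]$, such that $P^i$ depends only on $(S_{-i},V_{[T]})$. When we consider a single step we drop the subscripts $t$ and $w$.

## 3 Formulating the Problem: Constraint and Target

### 3.1 The Constraint

**Constraint 1.** For every value of $(S,V_{[t]},W_0,\dots,W_{t-1})$, the conditional law of $\xi_t$ has mean zero and satisfies $\mathbb E|\xi_t|^2\le c_t(W_{t-1})$. The budgets $c_t>0$ are given.

We call such noise *admissible*. Its law is otherwise arbitrary. The descent inequality that justifies the trace constraint [1, Lemma 2] uses only these two moments, so it gives every admissible noise the same guarantee on the training loss.

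### 3.2 The Target

Let $I$ be uniform on $[N]$. The objective of problem (P1) in [1] is

$$\operatorname{Gen}_T=\Delta\,\mathbb E\sqrt{K_I/2},\qquad K_i=\mathbb E_{z_i\sim\mathcal D}\operatorname{KL}(P^i\,\|\,Q^S).$$

It satisfies $\operatorname{Gerr}\le2\operatorname{Gen}_T$. Indeed, $\mathcal R_{\mathcal D}(w)-\ell(z_i,w)$ has oscillation at most $2\Delta$, and it has mean zero when $w$ comes from $P^i$, so Pinsker's inequality applies. (The bound is stated in [1] without the factor 2, which plays no role in the optimization.)

By the chain rule, $K_i$ is a sum of one-step divergences. For a step from a fixed state $w$ with a fixed batch $V$, define the *cost* of a noise and a prior by

$$\mathcal L=\max_{i\in V}\ \sup_{S_{-i}}\ \mathbb E_{z_i}\operatorname{KL}(P^i\,\|\,Q^S),$$

where $P^i$ and $Q^S$ are now laws of the next iterate.

Theorem 2 and Lemma 3 of [1] show that, among Gaussian noises independent of $S$, the minimizing covariance is $c\,C^{1/2}/\operatorname{tr}C^{1/2}$. Their prior has the same covariance and replaces $\nabla\ell(z_i,w)$ by $\mu$. The formula for the divergence between Gaussians gives, for every $i\in V$ and every $S_{-i}$, the value

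$$\mathcal L_{\rm sqrt}=\frac{\eta^2(\operatorname{tr}C^{1/2})^2}{2b^2c}.\tag{2}$$

**Problem 1.** Minimize $\mathcal L$ over all admissible noises and all priors. We call the infimum $\mathcal L^*$.

**Problem 2.** Minimize $\operatorname{Gen}_T$ over all admissible noises and all priors.

## 4 Obtaining the Optimal Noise for One Step

Write $C=\sum_ks_k^2e_ke_k^\top$ with orthonormal $e_k$, keeping only the terms with $s_k>0$. If $\operatorname{rank}C\le2b$, set $\theta=0$. Otherwise let $\theta>0$ be the unique solution of

$$\sum_k\min\{1,s_k/\theta\}^2=2b .$$

Define

$$H=\sum_k\frac{e_ke_k^\top}{\max\{s_k,\theta\}},\qquad u(z)=Hg(z),\qquad \Phi=\Phi_b(C),\qquad \varepsilon=\frac{\eta\,\Phi}{b\sqrt c}.$$

We write $\varepsilon_t(w)$ for the value of $\varepsilon$ at step $t$ and state $w$.

**Definition 1 (Thresholded noise).** Let

$$\xi=\mathcal N\Big(0,\ \frac c\Phi\,(C^{1/2}-\theta \mathbb I)_+\Big)+\frac{\eta\theta}{b}\sum_{j\in V}\Big(1-\frac{\zeta_j}{\pi_j}\Big)u(z_j),
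\qquad \frac{\pi_j}{1-\pi_j}=\frac{\eta^2\theta\,\Phi\,|u(z_j)|^2}{2b^2c}.$$

The variables $\zeta_j\sim\operatorname{Bernoulli}(\pi_j)$ and the Gaussian vector are independent. Terms with $\pi_j=0$ are omitted, and $\xi=0$ if $C=0$.

Thus the part $\theta u(z_j)$ of the $j$-th gradient enters the update only with probability $\pi_j$, and it is reweighted when it does.

**Theorem 1.** *For every loss and every distribution, the thresholded noise is admissible. With an explicit prior, its cost satisfies*

$$\mathcal L\le\frac{\varepsilon^2}2=\frac{\eta^2\,\Phi_b(C)^2}{2b^2c}.$$

*Using this noise and this prior at every step gives*

$$\operatorname{Gen}_T\le\frac\Delta2\Big(\sum_{t=1}^T\frac{b_t}N\,\mathbb E\,\varepsilon_t(W_{t-1})^2\Big)^{1/2},\tag{3}$$

*where, as in [1], the iterates in the expectation follow the prior.*

If $\operatorname{rank}C\le 2b$, our noise is exactly that of [1]. If $\operatorname{rank}C>2b$, then (1) gives $\Phi_b(C)<\operatorname{tr}C^{1/2}$, so our cost is strictly below (2). For a flat spectrum with $d\ge2b$, the ratio $\operatorname{tr}C^{1/2}/\Phi_b(C)$ equals $\sqrt{d/(2b)}$. This comparison is made state by state, since the two algorithms follow different paths.

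The next theorem shows that only a constant factor remains to be gained. Its non-asymptotic part uses a moment condition.

**Assumption 1.** There is $\kappa\ge1$ such that $\mathbb E\langle g_w,y\rangle^4\le\kappa\,(\mathbb E\langle g_w,y\rangle^2)^2$ for all $w$ and $y$.

**Theorem 2.** *Fix any loss, distribution, batch, budget and state with $C\ne0$.*

1. *Without further assumptions, $\displaystyle\liminf_{\eta\to0}\frac{\mathcal L^*}{\varepsilon^2/2}\ge\frac1{31}$.*
2. *Under Assumption 1, for every $\eta$, $\displaystyle\mathcal L^*\ge\frac{\varepsilon^2/2}{31+(\kappa+1)\varepsilon^2}$.*
3. *If $g$ and $-g$ have the same law, then $31$ in part 1 may be replaced by $\big(1+\sqrt{2\pi U/b}\,\big)^2$, where $U=\min\{\operatorname{rank}C,2b\}$.*

By part 3, for symmetric gradient noise with $\operatorname{rank}C\ll b$, the rule of [1] is asymptotically optimal among all noises, including its constant. When the rank is large, the gain requires leaving the Gaussian family.

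**Proposition 1.** *Let $C\neq0$, and restrict Problem 1 to noises $\mathcal N(0,\Sigma(S))$ whose covariance may depend arbitrarily on the sample. As $\eta\to0$, the optimal cost is $(1+o(1))\,\mathcal L_{\rm sqrt}$.*

We outline the proofs here and give the details in Appendix B. The first lemma computes the cost of dividing the gradient into a Gaussian-masked part and a subsampled part $r$.

**Lemma 1.** *Let $r(z)\in\mathbb R^d$ be square-integrable, let $a=\nabla\ell(\cdot,w)-r$, and let $\beta>0$ (or $\beta=0$ if $r\equiv0$). Let $\Sigma\succeq0$ have range containing that of $\operatorname{Cov}a$. The noise*

$$\xi=\mathcal N(0,\Sigma)+\frac\eta b\sum_{j\in V}\Big(1-\frac{\zeta_j}{\pi_j}\Big)r(z_j),\qquad\frac{\pi_j}{1-\pi_j}=\frac{\eta^2|r(z_j)|^2}{b\beta},$$

*has mean zero and $\mathbb E|\xi|^2\le\operatorname{tr}\Sigma+\beta$ for every $S$. There is a prior for which*

$$\mathcal L\le\frac{\eta^2}{2b^2}\operatorname{tr}(\Sigma^\dagger\operatorname{Cov}a)+\frac{\eta^2\,\mathbb E|r|^2}{b\beta}.$$

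The second lemma evaluates the choice $r=\theta u$.

**Lemma 2.** *We have $\Phi=\sum_k(s_k-\theta)_++2b\theta$ and $\operatorname{Cov}(g-\theta u)=(C^{1/2}-\theta\mathbb I)_+^2$. Moreover,*

$$\mathbb E\,uu^\top\preceq\mathbb I,\qquad\mathbb E|u|^2=U\le2b,\qquad\mathbb E\langle u,g\rangle=\Phi .$$

These two lemmas give Theorem 1. For Theorem 2, the same vector $u(z_i)$ serves as a test direction. Resampling $z_i$ shifts the inner product of the update with $u(z_i)$ by $\eta\Phi/b$ on average. One noise covariance must hide all $b$ shifts at once, and it cannot have variance much larger than $c$ along most of the $b$ test directions.

## 5 Removing the Greedy Approximation

Theorem 2 does not settle Problem 2. The objective $\operatorname{Gen}_T$ averages over $S_{-i}$, the noise and the prior may plan ahead, and after the first step the batch is no longer i.i.d. given the iterate. The following converse allows for all three effects.

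**Theorem 3.** *Let Assumption 1 hold, and take any admissible noise and any prior. Let $m_1,\dots,m_T\ge0$ satisfy $\Pr\big(\varepsilon_t(W_{t-1})^2\ge m_t\big)\ge\frac12$ along the algorithm's own iterates. Put $\lambda^2=\sum_t(b_t/N)\,m_t$, and suppose that $\max_tm_t\le\lambda^2$. Then*

$$\operatorname{Gen}_T\ge c_0\,\kappa^{-5/2}\,\Delta\,\min\{1,\lambda\},$$

*where $c_0>0$ is a universal constant.*

This is the expression in (3), with medians along the algorithm in place of means along the prior. The condition $\max_t m_t\le\lambda^2$ always holds for full batches. For equal $m_t$, it says that training lasts at least one epoch.

**Corollary 1.** *Let Assumption 1 hold. Suppose that $m_t\le\varepsilon_t(w)^2\le Lm_t$ for all $t$ and $w$, and that $\max_tm_t\le\lambda^2\le1$. Then*

$$c_0\kappa^{-5/2}\Delta\lambda\ \le\ \inf_{\text{noise, prior}}\operatorname{Gen}_T\ \le\ \tfrac12\sqrt L\,\Delta\lambda,$$

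*and the thresholded noise achieves the upper bound.*

The corollary is immediate from Theorems 1 and 3. It solves Problem 2 up to a factor that depends only on $L$ and $\kappa$, and not on $d$, $N$ or $T$.

Every spectrum occurs in this setting. Let $z$ be uniform on $[0,2\pi]^d$ and take $\ell(z,w)=\sqrt2\sum_ks_k\sin(\langle e_k,w\rangle+z^{(k)})$. This loss is bounded and smooth, $C_w=C$ for all $w$, and $\kappa=3$ is valid. With budgets independent of $w$, we have $L=1$.

The proof of Theorem 3, in Appendix C, rests on a dichotomy. Either $\operatorname{Gen}_T/\Delta$ already exceeds a constant, or the algorithm is stable in total variation. In the second case the test directions of a batch remain spread out even at the data-dependent iterate, so the one-step argument can be summed over time.

## 6 Extension: Using Less Knowledge of the Population

The noise of [1] requires $C$. Definition 1 also uses $\mu$, to center the gradients. Lemma 1 gives two variants that need less.

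**Only $C$ is known.** Use $H\nabla\ell(z_j,w)$ in place of $u(z_j)$ throughout Definition 1. Then $\operatorname{Cov}a$ is unchanged and $\mathbb E|r|^2$ grows by $\theta^2|H\mu|^2$. Since $\Phi\ge2b\theta$ and $H^2\preceq C^\dagger$,

$$\mathcal L\le\frac{\varepsilon^2}2\Big(1+\frac{\theta|H\mu|^2}{\Phi}\Big)\le\frac{\varepsilon^2}2\Big(1+\frac{\mu^\top C^\dagger\mu}{2b}\Big).$$

**Nothing is known.** Take $r=\nabla\ell(\cdot,w)$, $\Sigma=0$ and $\beta=c$. This is SGD with importance sampling, and its cost is at most $\eta^2(\operatorname{tr}C+|\mu|^2)/(bc)$.

Suppose $\operatorname{tr}C\ge2b\|C\|_{\rm op}>0$. Then $x_k=s_k\sqrt{2b/\operatorname{tr}C}$ is feasible in (1), so $\Phi^2=2b\operatorname{tr}C$ and

$$\mathcal L\le\frac{\varepsilon^2}2\Big(1+\frac{|\mu|^2}{\operatorname{tr}C}\Big).$$

Hence, when the effective rank is at least $2b$ and $|\mu|^2=O(\operatorname{tr}C)$, sampling noise alone is optimal up to a constant for small steps. This gives a precise form to the suggestion in [1] that the noise of SGD is close to optimal.

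## 7 Verification on Examples

**Neither component suffices alone.** Let $s_1=1$ and $s_k^2=1/(2b(d-1))$ for $k\ge2$. Then $\Phi_b(C)\le2$ by Cauchy–Schwarz. The square-root rule pays $\operatorname{tr}C^{1/2}>\sqrt{(d-1)/(2b)}$, and the bound for pure subsampling pays $\sqrt{2b\operatorname{tr}C}>\sqrt{2b}$.

**The gain appears in the true error.** Let $z$ be uniform on $\{\pm\sqrt{N/d}\}^d$ and $\ell(z,w)=\tanh\langle z,w\rangle$. Take one step from $W_0=0$ with $b=N$, $\eta=1$ and $c=N$. Here $\mu=0$ and $C=(N/d)\mathbb I$.

The square-root rule gives $W_1=-\frac1N\sum_jz_j+\xi$ with $\xi\sim\mathcal N(0,C)$. We have $|z_i|^2=N$, while $\langle z_i,\xi\rangle$ and $\langle z_i,z_j\rangle$ for $j\neq i$ are centered with variance $N^2/d$. So $\langle z_i,W_1\rangle\to-1$ in probability as $d\to\infty$. Since $\mathcal R_{\mathcal D}\equiv0$ by symmetry, $\operatorname{Gerr}\to\tanh1$.

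For the thresholded noise, (1) gives $\varepsilon^2\le2/N$. With $\Delta=2$, Theorem 1 yields $\operatorname{Gerr}\le\sqrt{8/N}$ in every dimension.

## 8 Conclusion and Future Direction

Once all noise laws are allowed, the leave-one-out bound is governed by $\Phi_b(C)$ rather than $\operatorname{tr}C^{1/2}$. Gaussian noise should mask the leading directions of the gradient, and subsampling should handle the rest.

Our lower bounds concern the objective of [1], not the true generalization error, and they are tight only up to constants. We leave open the exact constant in Problem 1, and whether $\Phi_b(C)$ can be attained in general without knowing $C$. When $\varepsilon_t(w)$ varies greatly with $w$, a noise may also steer the iterates toward cheaper states. Theorem 3 applies to such noise, but it does not identify the best way to steer.

## Appendix A Preliminaries

The first lemma is Nishiyama's inequality [18] combined with Jensen's inequality. We include a proof.

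**Lemma 3.** *Let a statistic $Y$ have standard deviations $\sigma,\sigma'$ under $Q,Q'$, and let its two means differ by $x$. For every law $P$,*

$$\operatorname{KL}(P\|Q)+\operatorname{KL}(P\|Q')\ge\log\Big(1+\frac{x^2}{(\sigma+\sigma')^2}\Big).$$

*Proof.* Let $\psi,\psi'$ be the square roots of the densities of $Q,Q'$ with respect to a common measure, and let $\rho=\int\psi\psi'$. By Jensen's inequality the left side is at least $-2\log\rho$. If $y$ is the mean of $Y$ under $Q$, then

$$\Big|\int(Y-y)\psi\psi'\Big|=\Big|\int(Y-y)\psi\,(\psi'-\rho\psi)\Big|\le\sigma\sqrt{1-\rho^2}.$$

The same holds with the two laws exchanged. Subtracting the two integrals gives $|x|\rho\le(\sigma+\sigma')\sqrt{1-\rho^2}$, which implies $\rho^{-2}\ge1+x^2/(\sigma+\sigma')^2$. ∎

We use two elementary facts about the right side. First, $\sigma\mapsto\log(1+x^2/\sigma^2)$ is convex on $(0,\infty)$, because its second derivative is $2/\sigma^2-2(\sigma^2-x^2)/(\sigma^2+x^2)^2\ge0$. Second, for random $x$ and $\sigma$, the inequality $\log(1+t)\ge t/(1+t)$ and Cauchy–Schwarz give

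$$\mathbb E\log\Big(1+\frac{x^2}{\sigma^2}\Big)\ge\frac{(\mathbb E|x|)^2}{\mathbb E\sigma^2+\mathbb Ex^2}.\tag{4}$$

The second lemma says that one covariance cannot favor many independent directions.

**Lemma 4.** *For i.i.d. square-integrable vectors $v,v_1,\dots,v_b$,*

$$\mathbb E\sup_{A\in\mathcal A}\sum_{j=1}^b\|v_j\|_A\le b\sup_{A\in\mathcal A}\mathbb E\|v\|_A+\sqrt{2\pi b\,\mathbb E|v|^2}.$$

*Proof.* Let $Z=\sup_{|y|\le1}\sum_j\big(|\langle v_j,y\rangle|-\mathbb E|\langle v,y\rangle|\big)\ge0$. With independent random signs $\epsilon_j$, symmetrization and the contraction principle [20] give

$$\mathbb EZ\le2\,\mathbb E\sup_{|y|\le1}\sum_j\epsilon_j|\langle v_j,y\rangle|\le2\,\mathbb E\Big|\sum_j\epsilon_jv_j\Big|\le2\sqrt{b\,\mathbb E|v|^2}.$$

For $A\in\mathcal A$ and $Y\sim\mathcal N(0,A)$, we have $\|v\|_A=\sqrt{\pi/2}\;\mathbb E_Y|\langle v,Y\rangle|$ and $\mathbb E|Y|\le1$. By homogeneity, $\sum_j\|v_j\|_A-b\,\mathbb E\|v\|_A\le\sqrt{\pi/2}\,Z$ for all $A\in\mathcal A$ simultaneously. ∎

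## Appendix B Proofs for Section 4

Throughout this appendix, $h=\eta/b$.

### B.1 The Upper Bound

*Proof of Lemma 1.* Each summand of the noise is centered. When $r(z_j)\neq0$, its second moment is $h^2|r(z_j)|^2(1-\pi_j)/\pi_j=\beta/b$. This proves the first claim.

With $\Gamma\sim\mathcal N(0,\Sigma)$, the next iterate is

$$w-h\sum_{j\in V}a(z_j)-h\sum_{j\in V}\frac{\zeta_j}{\pi_j}r(z_j)+\Gamma .$$

For $i\in V$, define $P^i$ by replacing $a(z_i)$ with $\mathbb Ea$ and deleting the $i$-th term of the second sum. This law does not depend on $z_i$. For $i\notin V$, take $P^i=Q^S$.

Fix $S$ and $i\in V$. Both laws are images, under the same map, of independent variables $(Y,(\zeta_j)_{j\in V})$:

- under $Q^S$, $Y=\Gamma-ha(z_i)$ and $\zeta_i\sim\operatorname{Bernoulli}(\pi_i)$;
- under $P^i$, $Y=\Gamma-h\mathbb Ea$ and $\zeta_i=0$.

The other $\zeta_j$ have the same law in both cases. For almost every $z_i$, the vector $a(z_i)-\mathbb Ea$ lies in the range of $\Sigma$. Data processing therefore gives

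$$\operatorname{KL}(P^i\|Q^S)\le\frac{h^2}2\|a(z_i)-\mathbb Ea\|^2_{\Sigma^\dagger}+\log\frac1{1-\pi_i}.$$

The last term is at most $\pi_i/(1-\pi_i)$. Averaging over $z_i$ finishes the proof. ∎

*Proof of Lemma 2.* Let $\alpha_k=s_k/\max\{s_k,\theta\}\in(0,1]$. Then $s_k=(s_k-\theta)_++\theta\alpha_k$ and $|\alpha|^2=U$. For $x$ feasible in (1),

$$\sum_ks_kx_k\le\sum_k(s_k-\theta)_++\theta|\alpha||x|\le\sum_k(s_k-\theta)_++2b\theta .$$

Equality holds at $x=\alpha$. This proves the formula for $\Phi$ and shows that $\Phi=\sum_ks_k\alpha_k$.

The coordinates $\langle g,e_k\rangle/s_k$ are centered and orthonormal in $L^2(\mathcal D)$. The corresponding coordinates of $u$ and of $g-\theta u$ are their multiples by $\alpha_k$ and by $(s_k-\theta)_+$. The remaining claims follow. ∎

*Proof of Theorem 1.* If $C=0$, apply Lemma 1 with $r=0$ and $\Sigma=0$ to get zero cost. Otherwise apply it with

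$$r=\theta u,\qquad\Sigma=\frac c\Phi(C^{1/2}-\theta\mathbb I)_+,\qquad\beta=\frac{2b\theta c}\Phi .$$

This is the noise of Definition 1. By Lemma 2, $\operatorname{tr}\Sigma+\beta=c$ and $\mathbb E|r|^2=2b\theta^2$. Hence

$$\mathcal L\le\frac{\eta^2\Phi}{2b^2c}\sum_k(s_k-\theta)_++\frac{\eta^2\theta\Phi}{bc}=\frac{\eta^2\Phi^2}{2b^2c}.$$

Now let the prior start from the law of $W_0$ and use these kernels. Its iterates are independent of $z_i$, so the chain rule gives

$$K_i\le\frac12\sum_{t:\,i\in V_t}\mathbb E_{P^i}\,\varepsilon_t(W_{t-1})^2 .$$

The event $\{i\in V_t\}$ has probability $b_t/N$ and is independent of the prior's past. Jensen's inequality gives (3). ∎

### B.2 Proof of Theorem 2

Take an admissible noise and a prior with cost $\mathcal L$. Let $\Sigma(S)$ be the covariance of the noise, so that $\Sigma(S)/c\in\mathcal A$. Write $(S_{-i},z)$ for the sample with $z$ in position $i$.

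**Step 1: averaging the two-point bound.** Let $z,z'\sim\mathcal D$ be independent, and put $X=\langle u(z),g(z)-g(z')\rangle$. Then $\mathbb EX=\Phi$. Apply Lemma 3 to the statistic $\langle u(z),\cdot\rangle$. For every $i\in V$ and every $S_{-i}$,

$$2\mathcal L\ge\mathbb E_{z,z'}\log\bigg(1+\frac{h^2X^2}{\big(\|u(z)\|_{\Sigma(S_{-i},z)}+\|u(z)\|_{\Sigma(S_{-i},z')}\big)^2}\bigg).$$

We may average this over any law of $S_{-i}$. Fix the points outside $V$. Draw the points in $V\setminus\{i\}$ independently from the tilted law $\mathcal D'$, whose density with respect to $\mathcal D$ is $\nu=|u|^2/U$. Define

$$\sigma_1(z)=\frac1b\sum_{i\in V}\mathbb E_{S_{-i}}\|u(z)\|_{\Sigma(S_{-i},z)},\qquad\sigma_2(z,z')=\frac1b\sum_{i\in V}\mathbb E_{S_{-i}}\|u(z)\|_{\Sigma(S_{-i},z')}.$$

The convexity noted after Lemma 3 gives

$$2\mathcal L\ge\mathbb E\log\Big(1+\frac{h^2X^2}{(\sigma_1+\sigma_2)^2}\Big).\tag{5}$$

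**Step 2: bounding the standard deviations.** The covariance in $\sigma_2$ is independent of $z$, and $\mathbb Euu^\top\preceq\mathbb I$. Hence $\mathbb E\sigma_2^2\le c$.

We bound $\sigma_1$ by duality. Take $f\ge0$ with $\mathbb E_{\mathcal D}f^2\le1$, and put $v=fu/\nu$ on $\{\nu>0\}$. For $A\in\mathcal A$,

$$\mathbb E_{\mathcal D'}\|v\|_A=\mathbb E_{\mathcal D}\,f\|u\|_A\le1,\qquad\mathbb E_{\mathcal D'}|v|^2\le U .$$

The function $\sigma_1$ vanishes where $\nu$ does. A change of measure and Lemma 4 therefore give

$$\mathbb E_{\mathcal D}[f\sigma_1]=\frac1b\,\mathbb E_{(z_i)_{i\in V}\sim\mathcal D'^{\,b}}\sum_{i\in V}\|v(z_i)\|_{\Sigma(S)}\le\sqrt c\,\big(1+\sqrt{2\pi U/b}\,\big).$$

Taking the supremum over $f$,

$$\|\sigma_1\|_{L^2(\mathcal D)}\le\sqrt c\,\big(1+\sqrt{2\pi U/b}\,\big).\tag{6}$$

Since $U\le2b$, we obtain $\mathbb E(\sigma_1+\sigma_2)^2\le(2+2\sqrt\pi)^2c\le31c$.

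**Step 3: conclusion.** For part 1, replace $X$ in (5) by $X_R=\min\{|X|,R\}$ and apply (4):

$$2\mathcal L^*\ge\frac{h^2(\mathbb EX_R)^2}{31c+h^2R^2}.$$

Divide by $\varepsilon^2=h^2\Phi^2/c$. Let $\eta\to0$ and then $R\to\infty$, and use $\mathbb E|X|\ge\Phi$.

For part 2, note that $\langle u,g\rangle$ is a nonnegative combination of the squares $\langle g,e_k\rangle^2$. Minkowski's inequality and Assumption 1 give $\mathbb E\langle u,g\rangle^2\le\kappa\Phi^2$. Also $\mathbb E\langle u(z),g(z')\rangle^2=\sum_k\alpha_k^2s_k^2\le\Phi^2$, and the cross term vanishes. So $\mathbb EX^2\le(\kappa+1)\Phi^2$, and (4) applied to (5) gives the claim.

For part 3, couple $z,z'\sim\mathcal D$ so that $g(z')=-g(z)$. Inequality (5) uses only the two marginals, so it still holds. Now $\mathbb EX=2\Phi$ and $\sigma_2(z,z')=\sigma_1(z')$. By (6), $\mathbb E(\sigma_1+\sigma_2)^2\le4c\,(1+\sqrt{2\pi U/b})^2$. We conclude as in part 1. ∎

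### B.3 Proof of Proposition 1

The upper bound is (2). For the lower bound, fix $i\in V$ and $S_{-i}$, and consider rules whose cost tends to zero as $h\to0$. After a translation, the posterior is $Q_z=\mathcal N(-hg(z),\Sigma_z)$. Convolving all laws with $\mathcal N(0,h\mathbb I/d)$ can only lower the divergences. We may thus assume $\Sigma_z\succeq h\mathbb I/d$ and $\operatorname{tr}\Sigma_z\le c+h$.

As observed in [1], the prior minimizing $\mathbb E_z\operatorname{KL}(P\|Q_z)$ has density proportional to $\exp\mathbb E_z\log Q_z$. It is a Gaussian $\mathcal N(y_*,\Sigma_*)$ with $\Sigma_*=(\mathbb E\Sigma_z^{-1})^{-1}\preceq\mathbb E\Sigma_z$. In particular $\operatorname{tr}\Sigma_*\le c+h$.

Put $x_z=y_*+hg(z)$. For this fixed prior, $\operatorname{KL}(P\|Q_z)$ is smallest when the covariance of $Q_z$ is $\Sigma_*+x_zx_z^\top$. Hence

$$2\mathcal L\ge\mathbb E\log\big(1+x_z^\top\Sigma_*^{-1}x_z\big)\ge\mathbb E\log\Big(1+\frac{|x_z|^2}{c+h}\Big).$$

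Since $\mathcal L\to0$, we have $x_z\to0$ in probability, and so $y_*\to0$.

Let $f(z)\in\mathbb R^d$ be bounded and centered, with $\mathbb Eff^\top\preceq\mathbb I$. Using $x_z^\top\Sigma_*^{-1}x_z\ge\langle f,x_z\rangle^2/\|f\|_{\Sigma_*}^2$ and (4),

$$2\mathcal L\ge\frac{h^2(\mathbb E\langle f,g\rangle)^2}{c+h+\mathbb E\langle f,x_z\rangle^2}=\frac{h^2(\mathbb E\langle f,g\rangle)^2}{c+o(1)}.$$

Finally, let $y=(C^\dagger)^{1/2}g$ and take for $f$ the centered version of $y\mathbf 1\{|y|\le R\}$. Then $\mathbb E\langle f,g\rangle\to\operatorname{tr}C^{1/2}$ as $R\to\infty$. ∎

## Appendix C Proof of Theorem 3

The case $\lambda=0$ is trivial. If $\lambda>1$, divide every $m_t$ by $\lambda^2$. We may therefore assume $m_t\le\lambda^2\le1$. Set

$$\gamma=\operatorname{Gen}_T/\Delta,\qquad p=\frac1{8\kappa},\qquad M=\frac{56}p,\qquad\tau_i=\mathbb E_{z_i}\operatorname{TV}(P^i,Q^S),\qquad\Lambda_i=\sum_{t:\,i\in V_t}m_t .$$

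Pinsker's inequality and the independence of the batches give

$$\mathbb E\tau_I^2\le\mathbb E\tau_I\le\gamma,\qquad\mathbb E\Lambda_I^2\le\lambda^4+\sum_t\frac{b_t}Nm_t^2\le2\lambda^4.\tag{7}$$

Let $S'$ be an independent copy of $S$. Given $(S_{-i},V_{[T]})$, consider two laws of $(z_i,z_i',\text{path})$. In both, $z_i$ and $z_i'$ are independent draws from $\mathcal D$. Under $\mathbb P_i$ the path follows $P^i$, and under $\mathbb Q_i$ it follows $Q^S$. The total variation distance between these laws is $\tau_i$.

For $i\in V_t$, evaluate $u,g,\Phi,c,\varepsilon$ at step $t$ and state $W_{t-1}$. Put

$$\delta_i=u(z_i)-u(z_i'),\qquad X_i=\langle\delta_i,\,g(z_i)-g(z_i')\rangle .$$

Let $\Sigma_t$ be the noise covariance for the given history and the sample $S$. Let $\Sigma_{t,i}'$ be the covariance for the same history with $z_i$ replaced by $z_i'$. Define the events

$$\mathcal E_t=\{\varepsilon^2\ge m_t\},\qquad\mathcal B_{t,i}=\{\|\delta_i\|_{\Sigma_t}>M\sqrt c\,\},\qquad\mathcal B'_{t,i}=\{\|\delta_i\|_{\Sigma'_{t,i}}>M\sqrt c\,\},$$

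$$\mathcal G_{t,i}=\big(\mathcal E_t\cap\{X_i\ge\Phi\}\big)\setminus\big(\mathcal B_{t,i}\cup\mathcal B'_{t,i}\big).$$

**Step 1: each event $\mathcal G_{t,i}$ contributes to $K_i$.** Apply Lemma 3 to the statistic $\langle\delta_i,W_t\rangle$, the step-$t$ kernel of the prior, and the two step-$t$ posterior kernels. On $\mathcal G_{t,i}$, the two divergences sum to at least

$$\log\Big(1+\frac{m_t}{4M^2}\Big)\ge\frac{m_t}{8M^2}.$$

They have equal expectations over $(z_i,z_i')$. The chain rule, conditioned on full histories, gives

$$K_i\ge\frac{F_i}{16M^2},\qquad F_i:=\sum_{t:\,i\in V_t}m_t\,\mathbb P_i(\mathcal G_{t,i})\le\Lambda_i.\tag{8}$$

**Step 2: passing to the true law.** Under $\mathbb P_i$ the path is independent of $(z_i,z_i')$. Given the path, $X_i$ has mean $2\Phi$ and is a nonnegative combination of squared coordinates of $g(z_i)-g(z_i')$. This difference satisfies Assumption 1 with constant $(\kappa+3)/2\le2\kappa$. By Minkowski's inequality, the conditional second moment of $X_i$ is at most $2\kappa(2\Phi)^2$.

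The Paley–Zygmund inequality now shows that $X_i\ge\Phi$ has conditional probability at least $p$. (This is trivial if $\Phi=0$.) By symmetry, $\mathbb P_i(\mathcal B_{t,i})=\mathbb P_i(\mathcal B'_{t,i})$. Therefore

$$\mathbb P_i(\mathcal G_{t,i})\ge p\,\mathbb P_i(\mathcal E_t)-2\,\mathbb P_i(\mathcal B_{t,i})\ge p\,\mathbb Q_i(\mathcal E_t)-2\,\mathbb Q_i(\mathcal B_{t,i})-3\tau_i.\tag{9}$$

**Step 3: few points of a batch are heavily masked.** Fix $t$ and condition on $V_{[T]}$. Writing $u_w$ for $u$ at step $t$ and state $w$, define

$$n(w;S,S')=\max_{A\in\mathcal A}\#\{j\in V_t:\|u_w(z_j)-u_w(z_j')\|_A>M\}.$$

The matrix $\Sigma_t/c\in\mathcal A$ is the same for all $i$, so $\sum_{i\in V_t}\mathbf 1_{\mathcal B_{t,i}}\le n(W_{t-1};S,S')$.

Let $S''$ be a third independent sample. The pair $(S'',S')$ is independent of $W_{t-1}$. For fixed $w$, the vector $v=u_w(z'')-u_w(z')$ satisfies $\mathbb E\|v\|_A\le\sqrt2$ for $A\in\mathcal A$, and $\mathbb E|v|^2\le4b_t$. Bounding each indicator by $\|v_j\|_A/M$ and using Lemma 4,

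$$\mathbb E\,n(W_{t-1};S'',S')\le\frac{(\sqrt2+\sqrt{8\pi})\,b_t}M\le\frac{7b_t}M .$$

To pass from $S''$ back to $S$, define

$$S^{[j]}=(z_1'',\dots,z_j'',z_{j+1},\dots,z_N),\qquad\varphi_j(w)=n(w;S^{[j-1]},S')-n(w;S^{[j]},S').$$

Then $|\varphi_j|\le1$, and $\varphi_j=0$ for $j\notin V_t$. Exchanging $z_j$ and $z_j''$ preserves the joint law of the samples and negates $\varphi_j$. It also turns $S$ into $S^{(j)}=(S_{-j},z_j'')$. Hence

$$\mathbb E\,\varphi_j(W_{t-1})=\frac12\,\mathbb E\int\varphi_j(w_{t-1})\,d\big(Q^S-Q^{S^{(j)}}\big)\le\mathbb E\operatorname{TV}\big(Q^S,Q^{S^{(j)}}\big)\le2\,\mathbb E\tau_j .$$

The last step is the triangle inequality through $P^j$. Summing over $j$ and removing the conditioning,

$$\mathbb E\sum_{i\in V_t}\mathbb Q_i(\mathcal B_{t,i})\le\frac{7b_t}M+2\,\mathbb E\sum_{i\in V_t}\tau_i.\tag{10}$$

**Step 4: summing over time.** By hypothesis, $\mathbb E\sum_{i\in V_t}\mathbb Q_i(\mathcal E_t)=b_t\Pr(\mathcal E_t)\ge b_t/2$. Combining (9) and (10), and then using (7) with Cauchy–Schwarz,

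$$\mathbb EF_I\ge\lambda^2\Big(\frac p2-\frac{14}M\Big)-7\,\mathbb E[\Lambda_I\tau_I]\ge\lambda^2\Big(\frac p4-10\sqrt\gamma\Big).$$

If $\gamma\ge(p/80)^2$, the theorem holds, because $\lambda\le1$ and $\kappa\ge1$. Otherwise $\mathbb EF_I\ge p\lambda^2/8$. Hölder's inequality gives $\mathbb EF_I\le(\mathbb E\sqrt{F_I})^{2/3}(\mathbb EF_I^2)^{1/3}$, and $\mathbb EF_I^2\le2\lambda^4$ by (7) and (8). Therefore

$$\gamma\ge\frac{\mathbb E\sqrt{F_I}}{4\sqrt2\,M}\ge\frac{(p/8)^{3/2}}{8M}\,\lambda=\frac{p^{5/2}}{448\cdot8^{3/2}}\,\lambda .$$

Since $p=1/(8\kappa)$, this proves the theorem. ∎
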